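# Fixed Orders That Make the Proximal Incremental Aggregated Gradient Method Fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a strongly convex average of $m$ smooth functions, with condition number $Q$, plus a convex regularizer. The proximal gradient (PG) method uses $O(mQ)$ component gradients per digit of accuracy. The known guarantees for the deterministic proximal incremental aggregated gradient (PIAG) method are no better. We show that the order in which components are visited can remove this barrier. An explicit periodic order, depending only on $m$, lowers the cost to $\tilde O(m+\sqrt m\,Q)$ whenever the indexing of the components is balanced. For quadratic losses and any regularizer, most indexings are balanced. For least squares, polylogarithmically many interleaved cyclic sweeps give $\tilde O(m+Q)$ for most indexings, the cost known for independent random sampling. In contrast, a single cyclic sweep beats PG by a factor of at most $\pi^2/4+o(1)$ on every sufficiently ill-conditioned least squares problem, however it is indexed.

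## 1 Introduction

We consider the composite finite-sum problem

$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

Each $\nabla f_i$ is $L$-Lipschitz, $f$ is $\mu$-strongly convex, and $r$ is convex and possibly non-smooth. We write $Q=L/\mu$. Regularized and constrained regression are the standard examples.

The PG method evaluates all $m$ gradients at each step. The PIAG method stores the most recent gradient of each component and iterates

$$x_{k+1}=\mathrm{prox}_r^\eta(x_k-\eta g_k),\qquad g_k=\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}).\tag{2}$$

Here $\mathrm{prox}_r^\eta(y)=\arg\min_x\{\frac12\|x-y\|^2+\eta r(x)\}$, and $\tau_{i,k}\le k$ is the last iteration at which component $i$ was refreshed.

Vanli, Gürbüzbalaban and Ozdaglar [16] describe PIAG as typically much faster than PG for large $m$. They show that $49Q(K+1)\log((F(x_0)-F(x^*))/\epsilon)$ iterations suffice when all delays are at most $K$ [16, 17]. This bound does not establish a speedup. Every $K+1$ consecutive iterations must refresh all components, so it amounts to order $mQ$ gradients per digit. The same limitation applies to earlier and later analyses [1, 4, 6, 20]. A modified cyclic method gains a constant factor over gradient descent [13].

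With independent random sampling, aggregated methods cost only $O(m+Q)$ gradients per digit [2, 14], and the difference is usually attributed to fresh randomness. In the experiments of [7], the cyclic method behaves like gradient descent. The authors of [3] report that every non-random access scheme they tried failed. Guarantees for variance reduction after a single shuffle still scale at least like $mQ$ [11]. The closest positive result is due to Shamir [15]. It concerns a different method, SVRG, on least squares, and reaches accuracies for which $Q\log(1/\epsilon)\lesssim m$. Finally, every deterministic method needs $\Omega(m\sqrt Q)$ gradients on some instance [18], so a bound like $m+Q$ requires some condition on the data.

**Contributions.** We keep the iteration (2), with a constant step size, and change only the order. Our orders consist of $J$ cyclic sweeps running side by side at fixed distances. They depend only on $m$. We say that the components are *randomly indexed* if they are permuted uniformly at random once, before the run. Data drawn i.i.d. have this property without any shuffling.

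- For problem (1), an explicit order costs $\tilde O(m+\sqrt m\,(L+\sigma)/\mu)$ gradients per digit, where $\sigma$ measures the imbalance of the indexing (Theorem 2.3). This statement is deterministic and allows non-convex components. Random indexing gives $\sigma=\tilde O(L)$ for quadratic losses, and $\sigma=\tilde O(L\sqrt n)$ for losses with Lipschitz Hessians on a bounded domain (Corollary 2.4).
- For randomly indexed least squares, $J=O(\log^3m)$ sweeps cost $\tilde O(m+Q)$ gradients per digit, at all accuracies simultaneously (Theorem 3.3).
- For $J=1$, we find the exact step size limit on every least squares problem, and deduce the bound $\pi^2/4+o(1)$ on the gain over PG (Theorem 3.4).

We know of no earlier $o(mQ)$ guarantee for PIAG under a fixed order. The mechanism is that stale gradients filter the current gradient through the distribution of their ages. We design this distribution so that the filter damps oscillations strongly enough to absorb the differences between components.

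The analysis borrows from positive kernels for Volterra equations [5], multiplier and continuation arguments in control [8, 12, 19], and the theory of Hill's equation [10].

Throughout, $C$ denotes a universal constant that may change between occurrences, and $c$ is a sufficiently small universal constant. The notation $\tilde O$ hides powers of logarithms of the problem parameters and of the failure probability $p$. We have not optimized these powers.

## 2 Convergence Analysis

We use the following assumptions.

- **(A.1)** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.
- **(A.2)** The function $r$ is proper, closed and convex, and $x_0\in\operatorname{dom}r$.

Let $x^*$ be the minimizer of $F$. Component indices are taken modulo $m$.

An *interleaved order* is given by positive integer *gaps* $T_1,\dots,T_J$ with sum $m$. Put $o_j=T_1+\dots+T_{j-1}$. Iteration $k$ refreshes the $J$ components $k-o_j$, so

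$$g_k=\frac1m\sum_{j=1}^J\sum_{l=0}^{T_j-1}\nabla f_{k-l-o_j}(x_{k-l}).\tag{3}$$

The order extends periodically to negative times. Inside gradients we read $x_t=x_0$ for $t<0$, which corresponds to initializing the table at $x_0$. The usual cyclic order is the case $J=1$.

We now define the order used in this section. Assume $m\ge60$ and set

$$M=\sqrt m,\quad \beta=1-\frac1M,\quad \kappa=\frac1{\log M},\quad \alpha=1-\kappa,\quad K=\lceil M\log m\rceil.$$

Define $\pi_l$ and $p_l$ by

$$\Psi(z)=\big(M(1-\beta/z)\big)^\alpha=1+\sum_{l\ge1}\pi_l(1-z^{-l}),\qquad \frac1{\Psi(z)}=\sum_{l\ge0}p_lz^{-l}.$$

The binomial series gives

$$0<\pi_{l+1}\le\beta\pi_l,\quad 1+\sum_l\pi_l\le M,\quad 0<p_{l+1}\le\beta p_l,\quad p_0=\frac{\mathrm e}{M},\quad \sum_lp_l=1.\tag{4}$$

Let $N_l=\lfloor mp_l\rfloor$ for $l\ge1$, and $N_0=m-\sum_{l\ge1}N_l$. This sequence is non-increasing. We take

$$J=N_0,\qquad T_j=\#\{l\ge0:N_l\ge j\}.\tag{5}$$

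At each iteration, exactly $N_l$ stored gradients have age $l$. By (4), $N_l=0$ for $l>K$ and $m\sum_{l>K}p_l\le \mathrm e$. Hence $J\le \mathrm e M+K+\mathrm e=O(\sqrt m\log m)$.

To measure imbalance, let $\mathcal S$ be the family of sets

$$\{i:\tau_{i,k'}\le t<\tau_{i,k}\},\qquad t,k',k\in\mathbb Z,\quad k'\le k.$$

Such a set is determined by $t$ modulo $m$ and by $k-t$ and $k'-t$ clipped to $[0,m]$. Thus $|\mathcal S|\le4m^3$. Taking $k$ large shows that $\mathcal S$ contains the sets $\{i:\tau_{i,k'}\le t\}$. Let $\sigma$ be any number such that

$$\sum_{i\in S}(\nabla f_i-\nabla f)\ \text{ is }\ \sigma\sqrt{|S|}\text{-Lipschitz on }\operatorname{dom}r\quad\text{for all }S\in\mathcal S.\tag{6}$$

The value $\sigma=2L\sqrt m$ is always admissible.

Fix $0<\gamma\le1/(2K)$ and put $\theta=1-\gamma$. For sequences indexed by $k\ge0$, define

$$\langle a,b\rangle_\theta=\sum_k\theta^{-k}\langle a_k,b_k\rangle,\qquad \hat a(z)=\sum_ka_kz^{-k},\qquad \|a\|_\Psi^2=\int|\Psi(z)|\,\|\hat a(z)\|^2.$$

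Here $z=\sqrt\theta e^{\mathrm i\varphi}$, and $\int$ is the average over $\varphi\in[-\pi,\pi]$. We write $\Psi a$ for the sequence with transform $\Psi\hat a$, and $a^{(s)}$ for $a$ delayed by $s$ steps and padded with zeros.

The first lemma explains the choice $\alpha<1$. The filter $\Psi$ then dissipates a norm that controls nearly half a derivative of the sequence.

**Lemma 2.1** *For sequences of finite $\theta$-norm,*

$$\langle a,\Psi a\rangle_\theta\ge\kappa\|a\|_\Psi^2,\qquad |\langle a,\Psi b\rangle_\theta|\le\|a\|_\Psi\|b\|_\Psi,$$

$$\tfrac12\|a\|_\theta^2\le\|a\|_\Psi^2\le C\|a\|_\theta^2+C\sum_{s=1,2,4,\dots;\ s\le M}\frac Ms\|a-a^{(s)}\|_\theta^2.\tag{7}$$

**Proof:** On the circle $|z|=\sqrt\theta$, the real part of $1-\beta/z$ is at least $1/(2M)$, and its modulus is at most $1/M+|\varphi|$. Therefore

$$\tfrac12\le|\Psi|\le1+M|\varphi|,\qquad \operatorname{Re}\Psi\ge\cos(\alpha\pi/2)|\Psi|\ge\kappa|\Psi|.$$

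If $|\varphi|\ge1/M$, some power of two $s\le M$ satisfies $s|\varphi|\in[\frac12,\pi]$. For this $s$ we have $M|\varphi|\le C(M/s)|1-z^{-s}|^2$. Parseval's identity now gives all the claims. □

The next lemma shows that, in this norm, the aggregated gradient is close to a filtered full gradient.

**Lemma 2.2** *Let $(x_k)$ be any sequence in $\operatorname{dom}r$ whose increments $v_k=x_{k+1}-x_k$ have finite $\theta$-norm. Define $g_k$ by (3) and (5), and put $e_k=g_k-\sum_{l\ge0}p_l\nabla f(x_{k-l})$. Then*

$$\|e\|_\Psi\le C(L+\sigma)\log^2m\;\|v\|_\theta.$$

**Proof:** Put $\xi_i=\nabla f_i-\nabla f$ and split $e=e'+e''$, where

$$e'_k=\frac1m\sum_i\xi_i(x_{\tau_{i,k}}),\qquad e''_k=\sum_{l\ge0}\Big(\frac{N_l}m-p_l\Big)\nabla f(x_{k-l}).$$

Both formulas give zero for $k\le0$. Telescoping, and using $\sum_i\xi_i=0$, we obtain

$$e'_k=-\frac1m\sum_{t=k-K}^{k-1}\ \sum_{i:\,\tau_{i,k}\le t}\big(\xi_i(x_{t+1})-\xi_i(x_t)\big),$$

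$$e'_k-e'_{k-s}=\frac1m\sum_{t=k-s-K}^{k-1}\ \sum_{i:\,\tau_{i,k-s}\le t<\tau_{i,k}}\big(\xi_i(x_{t+1})-\xi_i(x_t)\big).$$

All the index sets belong to $\mathcal S$. Those in the second formula have at most $sJ$ elements. Since $\theta^{-K}\le C$, condition (6) gives, for $s\le M$,

$$\|e'\|_\theta\le\frac{CK\sigma}{\sqrt m}\|v\|_\theta,\qquad \|e'-e'^{(s)}\|_\theta\le\frac{CK\sigma\sqrt{sJ}}m\|v\|_\theta.$$

We have $K^2\le Cm\log^2m$ and $MJ\le Cm\log m$. Thus (7) yields $\|e'\|_\Psi\le C\sigma\log^2m\,\|v\|_\theta$.

For the second part, let $a_l=\sum_{j\ge l}(p_j-N_j/m)$ for $l\ge1$. Then

$$e''_k=\sum_{l\ge1}a_l\big(\nabla f(x_{k-l+1})-\nabla f(x_{k-l})\big).$$

The differences $a_l-a_{l+1}$ lie in $[0,1/m]$ and equal $p_l$ for $l>K$. By (4),

$$\sum_la_l\theta^{-l/2}\le\frac{CK^2}m,\qquad a_1+\sum_l(a_l-a_{l+1})\theta^{-l/2}\le\frac{CK}m.$$

Hence $\|e''\|_\theta\le CL(K^2/m)\|v\|_\theta$ and $\|e''-e''^{(s)}\|_\theta\le CL(sK/m)\|v\|_\theta$. Applying (7) again gives $\|e''\|_\Psi\le CL\log^2m\,\|v\|_\theta$. □

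We can now show that the delay, which is of order $\sqrt m\log m$, is added to the condition number instead of multiplying it.

**Theorem 2.3** *Assume (A.1), (A.2) and (6). Run PIAG with the order (5), and let*

$$\eta=\frac{c}{(L+\sigma)\log^3m},\qquad \gamma=\frac c{\log m}\min\Big\{\eta\mu,\frac1{\sqrt m}\Big\}.$$

*Then, for all $k\ge0$,*

$$F(x_k)-F(x^*)\le C\gamma^{-3}(1-\gamma)^k\big(F(x_0)-F(x^*)\big).$$

*In particular, $\tilde O\big((m+\sqrt m(L+\sigma)/\mu)\log(2/\epsilon)\big)$ component gradients reduce the gap by a factor $\epsilon$.*

**Proof:** Moving a linear function from all the $f_i$ to $r$ changes neither the iterates nor (6). After a translation, we may therefore assume that $x^*=0$, that $f(0)=r(0)=0$, and that $f,r\ge0$.

Write $u_k=\nabla f(x_k)$. The update reads $v_k/\eta+g_k+h_{k+1}=0$ with $h_{k+1}\in\partial r(x_{k+1})$. Set $h_j=0$ for $j\le0$, and $\bar\pi_k=\sum_{l>k}\pi_l\le M\beta^k$. We have

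$$g_k=\sum_{l\le k}p_lu_{k-l}+\Big(\sum_{l>k}p_l\Big)u_0+e_k.$$

Applying $\Psi$ to the update therefore gives

$$\frac{(\Psi v)_k}\eta+u_k+h_{k+1}+\sum_{l\ge1}\pi_l(h_{k+1}-h_{k+1-l})+(\Psi e)_k+\bar\pi_ku_0=0.\tag{8}$$

We pair (8) with $\theta^{-k}y_k$, where $y_k=x_{k+1}-\theta x_k=v_k+\gamma x_k$, and sum over $0\le k\le N$.

For the gradient term, smoothness and strong convexity give

$$\langle y_k,u_k\rangle\ge f(x_{k+1})-\theta f(x_k)-\frac L2\|v_k\|^2+\frac{\gamma\mu}2\|x_k\|^2.\tag{9}$$

For the subgradient terms, let $r^*$ be the conjugate of $r$, and define

$$q_j=r^*(h_j)\ge0,\qquad R_j(x)=r(x)+q_j-\langle h_j,x\rangle\ge0.$$

Then $R_j(x_j)=0$ for $j\ge1$, while $q_j=0$ and $R_j=r$ for $j\le0$. Substituting the definitions gives the identities

$$\langle y_k,h_{k+1}\rangle=r(x_{k+1})-\theta r(x_k)+\gamma q_{k+1}+\theta R_{k+1}(x_k),$$

$$\langle y_k,h_{k+1}-h_j\rangle=R_j(x_{k+1})-\theta R_j(x_k)+\gamma(q_{k+1}-q_j)+\theta R_{k+1}(x_k).$$

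Let $U_k=\sum_l\pi_lR_{k-l}(x_k)\ge0$. Since $(\pi_l)$ is non-increasing, $\sum_l\pi_lR_{k+1-l}(x_k)\le U_k$, with equality at $k=0$. The subgradient terms of (8), paired with $y_k$, are thus at least

$$r(x_{k+1})+U_{k+1}-\theta\big(r(x_k)+U_k\big)+\gamma\Big[q_{k+1}+\sum_l\pi_l(q_{k+1}-q_{k+1-l})\Big].\tag{10}$$

The weighted sum of the brackets is at least $\Psi(\theta)\sum_{k\le N}\theta^{-k}q_{k+1}$, which is non-negative because $\theta>\beta$. The function values and the terms $U_k$ in (9) and (10) telescope, and $F(x_0)+U_0\le MF(x_0)$.

To apply the lemmas, redefine $x_{k+1}=\theta x_k$ for $k>N$, and define $v,y,e$ from this sequence. Nothing changes for $k\le N$, the sequence stays in $\operatorname{dom}r$, and $y_k=0$ for $k>N$. By strong convexity, its tail satisfies

$$\frac{\gamma\mu}8\sum_{k>N}\theta^{-k}\|x_k\|^2=\frac\mu8\theta^{-N-1}\|x_{N+1}\|^2\le\frac12\theta^{-N}F(x_{N+1}).$$

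Using $v=y-\gamma x$ and $\|\bar\pi\|_\theta^2\le2M^3$, we arrive at

$$\begin{aligned}\tfrac12\theta^{-N}F(x_{N+1})+\frac{\gamma\mu}8\|x\|_\theta^2+\frac{\langle y,\Psi y\rangle_\theta}\eta\le{}& MF(x_0)+\frac L2\|v\|_\theta^2+\frac\gamma\eta|\langle y,\Psi x\rangle_\theta|\\&+|\langle y,\Psi e\rangle_\theta|+CM^{3/2}\|u_0\|\|y\|_\theta.\end{aligned}\tag{11}$$

Put $X=\gamma\|x\|_\theta$ and $Y=\|y\|_\Psi$. By (7),

$$\|v\|_\theta\le X+\sqrt2Y,\qquad \|x\|_\Psi\le C\big(\|x\|_\theta+M\|v\|_\theta+M\|x_0\|\big).$$

Our parameters satisfy $\eta(L+\sigma)\log^2m\le c\kappa$, $\gamma M\le c\kappa$ and $\eta\mu/(8\gamma)\ge1/(4c\kappa)$. Multiplying (11) by $\eta$ and using Lemmas 2.1 and 2.2 gives

$$\begin{aligned}\frac\eta2\theta^{-N}F(x_{N+1})+\frac{X^2}{4c\kappa}+\kappa Y^2\le{}&\eta MF(x_0)+CXY+Cc\kappa(X^2+Y^2)\\&+CY\big(\kappa\|x_0\|+\eta M^{3/2}\|u_0\|\big).\end{aligned}$$

For small $c$, Young's inequality absorbs all occurrences of $X$ and $Y$ on the right. This leaves

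$$\theta^{-N}F(x_{N+1})\le C\Big(MF(x_0)+\frac\kappa\eta\|x_0\|^2+\frac{\eta M^3}\kappa\|u_0\|^2\Big).$$

The rate follows from $\|x_0\|^2\le2F(x_0)/\mu$, $\|u_0\|^2\le2LF(x_0)$ and $M\le1/\gamma$. Initialization costs $m$ gradients and each iteration costs $J$, which gives the gradient count. □

With $\sigma=2L\sqrt m$, the theorem recovers the known cost $mQ$ up to logarithms. To bound $\sigma$ for typical indexings, we use the following inequality [9, Corollary 10.3].

Let $Y_{ki}$, $1\le k,i\le m$, be symmetric $d\times d$ matrices with $\sum_{k,i}Y_{ki}=0$, $\|Y_{ki}\|\le R$ and $\frac1m\|\sum_{k,i}Y_{ki}^2\|\le\nu$. For a uniform random permutation $\varpi$,

$$\mathbb P\Big(\Big\|\sum_kY_{k\varpi(k)}\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{12\nu+4\sqrt2Rt}\Big).\tag{12}$$

**Corollary 2.4** *Assume (A.1) and (A.2), and let the components be randomly indexed. With probability at least $1-p$, condition (6) holds with $\sigma=11L\sqrt{\log(8m^3n\mathcal N/p)}$ in each of the following cases.*

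*(a) The $f_i$ are quadratic, and $\mathcal N=1$. PIAG then needs $\tilde O((m+\sqrt m\,Q)\log(2/\epsilon))$ gradients.*

*(b) The Hessians of the $f_i$ are $L_2$-Lipschitz, $\operatorname{dom}r$ has diameter $D$, and $\mathcal N=(1+2DL_2\sqrt m/L)^n$. PIAG then needs $\tilde O((m+\sqrt{mn}\,Q)\log(2/\epsilon))$ gradients.*

**Proof:** Let $\Lambda=\log(8m^3n\mathcal N/p)$. Fix $S\in\mathcal S$ and a point $x$, and take $Y_{ki}=\mathbf 1_{k\in S}(\nabla^2f_i(x)-\nabla^2f(x))$. Then $R=2L$ and $\nu=4L^2|S|$ are admissible.

The norm of the sum exceeds $t=9L\sqrt{|S|\Lambda}$ with probability at most $2ne^{-\Lambda}$. This follows from (12) if $t<2L|S|$, and is trivial otherwise. A union bound over $\mathcal S$ proves (a).

For (b), take the union bound also over a net of $\operatorname{dom}r$ of radius $L/(L_2\sqrt m)$ and size at most $\mathcal N$. Passing from the net to an arbitrary point adds at most $2L\sqrt{|S|}$. Integrating the Hessian bound along segments gives (6). □

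In case (a), the good event depends only on the Hessians. One indexing therefore serves every regularizer, linear term, starting point and accuracy.

## 3 Applications to Least Squares

In this section $m\ge2$, $r=0$, and the $f_i$ are quadratic with Hessians $0\preceq A_i\preceq LI$. Put $A=\frac1m\sum_iA_i\succeq\mu I$ and $V_i=A_i-A$. We translate so that $x^*=0$. Since $\sum_i\nabla f_i(0)=0$, each $\nabla f_i(x)$ in (3) can be replaced by $A_ix$.

For this linear iteration, damping only has to be checked one frequency at a time. The first lemma shows that a few sweeps provide it.

**Lemma 3.1** *For every $m$ there are gaps with $J\le C\log^3m$ such that*

$$\sum_j\sin(T_j\varphi)\ge\tfrac12\min\{1,m\varphi\}\qquad(0\le\varphi\le1).$$

**Proof:** Let $R=\lceil C_0\log^2m\rceil$ with $C_0$ large. If $m<4R$, take all gaps equal to one. Otherwise let $S\ge2$ be the power of two with $2RS\le m<4RS$.

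Let the law $\nu_s$ give mass $2/(2s-1)$ to each of $1,\dots,s-1$, and mass $1/(2s-1)$ to $s$. Its mean is at least $s/2$, and

$$\mathbb E_{\nu_s}\sin(T\varphi)=\frac{\cot(\varphi/2)(1-\cos s\varphi)}{2s-1}\ge0.$$

For $\varphi\in[1/S,1]$, some $s\in\{2,4,\dots,S\}$ has $s\varphi\in[1,2]$. For that $s$, the expectation is at least $1/5$.

Draw a list of independent gaps. Its first part has $R$ gaps from each of $\nu_2,\nu_4,\dots,\nu_S$, and its second part has $16R$ gaps from $\nu_S$. The first part sums to less than $m$. By Hoeffding's inequality, the second part sums to at least $m$ except with probability $e^{-2R}$.

Fix $\varphi\in[1/S,1]$ and a prefix of the list containing the first part. Hoeffding's inequality shows that its sine sum is at least $R/10$, except with probability $\exp(-R/(200(16+\log_2m)))$. By a union bound, some list has total at least $m$ and satisfies this for all such prefixes and all $\varphi$ in a grid of spacing $1/m$.

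Cut this list where its sum first reaches $m$, shortening the last gap as needed. The sine sum of the other gaps is $m$-Lipschitz, so the full sum is at least $R/10-2\ge1$ on $[1/S,1]$. For $\varphi\le1/S$, use $\sin(T_j\varphi)\ge T_j\varphi/2$. □

The second lemma says that slowly varying sequences barely distinguish the $A_i$ from their mean. Write $\|u\|_B^2=u^*Bu$ with $B=A+I/(\eta m)$. For an integer interval $W$, define

$$[x]_W^2=\frac1\eta\sum_{k,k+1\in W}\|x_{k+1}-x_k\|^2+\frac1m\sum_{k\in W}\|x_k\|_B^2.$$

**Lemma 3.2** *Let $\Lambda=\log(2m^2n/p)$ and suppose $\delta=6\sqrt{\eta L\Lambda}\le1$. Under random indexing, with probability at least $1-p$,*

$$\frac1m\Big|\sum_{k\in W}\langle y_k,V_{k-o}x_k\rangle\Big|\le\delta[y]_W[x]_W$$

*for all sequences $x,y$, all integers $o$, and all intervals $W$ of length $m$.*

**Proof:** Write $[x]_W^2=x^\top Gx$, and let $Z_k$ be the $k$-th block column of $G^{-1/2}$. Comparing $x_k$ with the mean of $x$ gives

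$$\|x_k\|^2\le\frac2m\sum_l\|x_l\|^2+2m\sum_l\|x_{l+1}-x_l\|^2\le2\eta m[x]_W^2.$$

Hence $\|Z_k\|^2\le2\eta m$. Also $\frac1m\sum_kZ_kAZ_k^\top\preceq I$ and $\sum_iV_i^2\preceq mLA$.

The array $Y_{ki}=Z_kV_iZ_k^\top/m$ therefore satisfies the hypotheses of (12) with $d=mn$ and $R=\nu=2\eta L$. The failure probability for one pair $(W,o)$ is at most $2mne^{-\Lambda}=p/m$. These pairs give only $m$ distinct statements. □

Together, the two lemmas permit a step size of order $1/L$, up to logarithms, with only $O(\log^3m)$ gradients per iteration.

**Theorem 3.3** *Run PIAG on a randomly indexed least squares problem with the gaps of Lemma 3.1. With $\Lambda$ as in Lemma 3.2, let*

$$\eta=\frac c{J^4\Lambda L},\qquad \gamma=\frac c{J^2}\min\Big\{\eta\mu,\frac1m\Big\}.$$

*With probability at least $1-p$, for all $x_0$ and all $k\ge0$,*

$$\|x_k-x^*\|\le\frac{Cm}\gamma(1-\gamma)^k\|x_0-x^*\|.$$

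*Thus $\tilde O((m+Q)\log(2/\epsilon))$ component gradients reduce the error by a factor $\epsilon$.*

**Proof:** We work on the event of Lemma 3.2. Put $\rho=1-\gamma$, $z=\rho e^{\mathrm i\varphi}$ and $\omega=|\varphi|+1/m$, and define

$$H(z)=\frac1m\sum_j\sum_{l<T_j}z^{-l},\qquad D_\lambda(z)=\frac{z-1}\eta+\lambda H(z),\qquad P=\frac{\omega^2}\eta I+\frac Am.$$

The iteration is $(D_Ax)_k+e_k=0$, where $D_A$ is the filter obtained by substituting $A$ for $\lambda$, and

$$e_k=\frac1m\sum_j\sum_{l<T_j}V_{k-l-o_j}x_{k-l}.$$

*Step 1: the averaged system.* We claim that, for $\lambda\in[\mu,L]$,

$$|D_\lambda(z)|\ge\frac1{CJ}\Big(\frac{|z-1|}\eta+\frac\lambda{m\omega}\Big)\ge\frac\gamma\eta.\tag{13}$$

First take $z_0=e^{\mathrm i\varphi}$, with $\varphi>0$ by symmetry and continuity. For $\varphi\le1$, Lemma 3.1 gives

$$\operatorname{Re}\big(e^{-\mathrm i\varphi/2}D_\lambda(z_0)\big)=\frac{\lambda\sum_j\sin(T_j\varphi)}{2m\sin(\varphi/2)}\ge\frac\lambda{2m\omega}.$$

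Since $|H(z_0)|\le CJ/(m\omega)$, we also get $|z_0-1|/\eta\le CJ|D_\lambda(z_0)|$. For $\varphi\ge1$, the term $|z_0-1|/\eta$ dominates because $\eta L$ is small. This proves the first inequality of (13) at $z_0$.

Considering $\varphi\le1/m$ and $\varphi>1/m$ separately, the expression in parentheses is at least $\min\{\mu,1/(\eta m)\}/C$. Summation by parts, applied to the increasing coefficients $\rho^{-l}-1\le C\gamma m$, gives

$$|D_\lambda(z)-D_\lambda(z_0)|\le\frac\gamma\eta+\frac{C\lambda J\gamma}\omega.$$

For small $c$, this proves (13), and the same estimate holds at every radius in $[\rho,1]$.

The argument on the unit circle also applies to every smaller step size. As $\eta\to0$, one zero of $D_\lambda$ is $1-\eta\lambda+o(\eta)$, and the others tend to zero. By continuity, all zeros at our step size lie in $|z|<1$, and hence in $|z|<\rho$.

*Step 2: the fluctuation.* For two-sided sequences with $\sum_k\rho^{-2k}\|a_k\|^2<\infty$, put $\|a\|_*^2=\int\omega^2\|\hat a(z)\|_{P^{-1}}^2$. We show that every such sequence $x$ satisfies

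$$\|e\|_*\le\tfrac12\|D_Ax\|_*.\tag{14}$$

Let $\tilde e_k=e_k-(1-1/m)e_{k-1}$. For finitely supported $y$,

$$\sum_k\langle y_k,\tilde e_k\rangle=\frac1m\sum_j\sum_k\langle y^j_k,V_{k-o_j}x_k\rangle,\qquad y^j_k=y_k-y_{k+T_j}+\frac1m\sum_{l=1}^{T_j}y_{k+l}.$$

We have $[y^j]_{\mathbb Z}\le3[y]_{\mathbb Z}$. The sum is unchanged if a constant is subtracted from $x$, because $\sum_iV_i=0$.

Decompose $y=\sum_q\chi_qy$ using the tents $\chi_q(k)=\max\{0,1-|k/m-q|\}$. Each $(\chi_qy)^j$ is supported in $W_q=((q-2)m,(q+1)m]$. The product rule and $B\succeq I/(\eta m)$ give $[\chi_qy]_{\mathbb Z}\le C[y]_{W_q}$. Let $\bar x_q$ be the mean of $x$ on $W_q$. Applying Lemma 3.2 on the three blocks of each $W_q$ yields

$$\Big|\sum_k\langle y_k,\tilde e_k\rangle\Big|\le CJ\delta\sum_q[y]_{W_q}[x-\bar x_q]_{W_q}.\tag{15}$$

The weight $\rho^k$ varies by a bounded factor on each $W_q$. With $\check y=\sum_k\rho^ky_ke^{-\mathrm ik\varphi}$, Parseval's identity gives

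$$\sum_q\rho^{2qm}[y]_{W_q}^2\le C\int\|\check y\|_P^2,\qquad \sum_q\rho^{-2qm}[x-\bar x_q]_{W_q}^2\le C\int\frac{|z-1|^2}{\omega^2}\|\hat x\|_P^2.$$

For the second bound we used $B/m\preceq P$, the identity

$$\sum_{k\in W_q}\|x_k-\bar x_q\|_B^2=\frac1{3m}\sum_{k<k'\in W_q}\|x_{k'}-x_k\|_B^2,$$

and the estimate $|z^l-1|\le C|z-1|/\omega$ for $l\le3m$.

Apply Cauchy–Schwarz to (15) and take the supremum over $y$. Since $|1-(1-1/m)/z|\ge\omega/C$, we obtain

$$\|e\|_*^2\le CJ^2\delta^2\int\frac{|z-1|^2}{\omega^2}\|\hat x\|_P^2.$$

By (13) and $|z-1|\le\omega$, applied in an eigenbasis of $A$, the integral is at most $CJ^2\|D_Ax\|_*^2$. As $J^4\delta^2=36c$, this proves (14).

*Step 3: continuation.* Consider the iteration $(D_Ax)_k+te_k=0$ for $k\ge0$, with $t\in[0,1]$. Allow arbitrary initial values $x_{1-m},\dots,x_0$ of norm at most $X$, and set $x_k=0$ for $k\le-m$. Then $D_Ax+te=b$ on $\mathbb Z$, where $b$ is supported in $[-m,-1]$ and $\|b_k\|\le3X/\eta$.

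Let $\mathcal T$ be the set of $t$ for which the $m$-step state map has spectral radius below $\rho^m$. This set is open in $[0,1]$, and it contains $0$ by Step 1. For $t\in\mathcal T$, inequality (14) applies and gives $\|D_Ax\|_*\le2\|b\|_*$. Using (13) and $\frac\eta{2m}I\preceq\omega^2P^{-1}\preceq\eta I$, we get

$$\sum_k\rho^{-2k}\|x_k\|^2\le C(m/\gamma)^2X^2.$$

By Fatou's lemma, this bound persists at limit points of $\mathcal T$. There it excludes eigenvalues of modulus at least $\rho^m$. Thus $\mathcal T$ is also closed, so $1\in\mathcal T$, and the theorem follows. □

We finish by showing that a single sweep cannot give such a gain. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $Q_f=\lambda_1/\lambda_n$. PG is stable for step sizes below $2/\lambda_1$, and its best convergence factor is $1-2/(Q_f+1)$.

For cyclic PIAG, let $\varrho(\eta)$ be the spectral radius of the pass map $(x_{1-m},\dots,x_0)\mapsto(x_1,\dots,x_m)$. This is its asymptotic factor per pass over all initial tables. Define

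$$\eta_*=\frac m2\min_{y\ne0:\ y_{k+m}=-y_k}\frac{\sum_{k=1}^m\|y_{k+1}-y_k\|^2}{\sum_{k=1}^m\langle y_k,A_ky_k\rangle}.$$

**Theorem 3.4** *For every least squares problem and every indexing, $\varrho(\eta)<1$ if and only if $\eta<\eta_*$, and*

$$\frac2{\lambda_1}\le m\eta_*\le\frac{\pi^2}{2\lambda_1}.$$

*If $Q_f\ge Cn$, then every step size satisfies*

$$\varrho(\eta)\ge1-\frac{\pi^2}{2Q_f}\Big(1+\frac{Cn}{Q_f}\Big).$$

**Proof:** *Bounds on $\eta_*$.* For antiperiodic $y$ we have $y_k=-\frac12\sum_{l<m}(y_{k+l+1}-y_{k+l})$. By Cauchy–Schwarz, the denominator is at most $m^2\lambda_1/4$ times the numerator, which gives the lower bound.

For the upper bound, test $\cos(\pi k/m)a$ and $\sin(\pi k/m)a$, where $a$ is a unit top eigenvector of $A$. Their numerators sum to $4m\sin^2(\pi/(2m))\le\pi^2/m$, and their denominators sum to $m\lambda_1$.

*The threshold.* With $v_k=x_{k+1}-x_k$, the cyclic iteration implies

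$$v_k-v_{k-1}=-\frac\eta mA_k(x_k-x_{k-m}).\tag{16}$$

Suppose a nonzero complex solution satisfies $x_{k+m}=sx_k$ with $|s|=1$. Pairing (16) with $x_k$ and summing over a period gives

$$\sum_k\|v_k\|^2=\frac\eta m(1-s^{-1})\sum_kx_k^*A_kx_k.$$

The left side is positive, since the only constant solution is zero. Hence $s=-1$ and $\eta\ge\eta_*$. For small $\eta$, the eigenvalues of the pass map are either $o(1)$ or $1-m\eta\lambda_i+o(\eta)$. By continuity, $\varrho<1$ on $(0,\eta_*)$.

For the converse, define

$$E_k=\sum_{l=k-m+1}^k\Big(\frac12\|v_l\|^2-\frac\eta m\langle x_l,A_lx_l\rangle\Big)-\langle v_k,x_{k+1}+x_{k+1-m}\rangle.$$

Pairing (16) with $x_k+x_{k-m}$ gives $E_k-E_{k-1}=-\frac12\|v_k+v_{k-m}\|^2$. Completing the square in $v_0$ gives

$$E_0\le\frac12\sum_{l=1-m}^{-1}\|v_l\|^2+\frac12\|x_0+x_{1-m}\|^2-\frac\eta m\sum_{l=1-m}^0\langle x_l,A_lx_l\rangle.$$

If $\eta>\eta_*$, initializing with a minimizing sequence $y$ makes $E_0<0$. The iterates then cannot tend to zero, so $\varrho\ge1$. The case $\eta=\eta_*$ follows by continuity.

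*A slow eigenvalue.* We may assume $\eta<\eta_*$. Let $\zeta=e^{2\pi\mathrm i/m}$ and $H(z)=\frac1m\sum_{l<m}z^{-l}$. For $-m/2<j\le m/2$, define

$$U_ja=\big(m^{-1/2}\zeta^{jk}A_k^{1/2}a\big)_{k=1}^m,\qquad b_j(z)=\frac{\eta H(z\zeta^j)}{z\zeta^j-1}.$$

Note that $U_j^*U_j=A$. If $y\ne0$ satisfies $y+\sum_jb_jU_jU_j^*y=0$, substitution shows that $x_k=-\sum_j(z\zeta^j)^kb_jU_j^*y$ is a nonzero solution of the iteration. Then $z^m$ is an eigenvalue of the pass map.

On the disc $|z-1|\le2\eta\lambda_n$ we have $m|z-1|\le10/Q_f$, and $|b_j|\le C\eta m^2|z-1|/j^2$ for $j\ne0$. Therefore $R(z)=\sum_{j\ne0}b_jU_jU_j^*$ satisfies $\|R(z)\|\le C/Q_f$ and $R(1)=0$. Also

$$w(z)\triangleq-\frac1{b_0(z)}=\frac{1-z}\eta\big(1+O(1/Q_f)\big).$$

For $t\in[0,1]$, consider

$$G_t(z)=w^n\det(I-U_0U_0^*/w+tR)=\det(I+tR)\det\big(wI-U_0^*(I+tR)^{-1}U_0\big).$$

This function is holomorphic on the disc, with $G_t(1)\ne0$ and $G_0=\det(wI-A)$.

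Fix a large constant $C_1$. By pigeonholing, some $\ell\in(\lambda_n,\lambda_n(1+3C_1n/Q_f)]$ is at distance at least $C_1\lambda_n/Q_f$ from every $\lambda_i$. The hypothesis on $Q_f$ ensures $\ell\le2\lambda_n$. On the circle $|z-1|=\eta\ell$, we have $|w|>\lambda_n$ and $\|(I-U_0U_0^*/w)^{-1}\|\|R\|<1$. Hence no $G_t$ vanishes on this circle.

By Rouché's theorem, $w-\lambda_n$ has a zero inside the circle. So does $G_0$, and therefore so does $G_1$, at a point $z\ne1$. It follows that $\varrho(\eta)\ge(1-\eta\ell)^m\ge1-m\eta_*\ell$, which proves the claim. □

As in other comparisons of incremental and full gradient methods, the gains in Corollary 2.4 and Theorem 3.3 are largest when the condition number of $f$ itself is comparable to $Q$. We do not know whether the bound $\tilde O(m+Q)$ extends to a general regularizer under a fixed order.

## References

[1] D. Blatt, A. O. Hero, and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*, 18(1):29–51, 2007.

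[2] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*, 2014.

[3] A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. arXiv:1407.2710, 2014.

[4] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

[5] G. Gripenberg, S.-O. Londen, and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. arXiv:1506.02081, 2015.

[7] N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. arXiv:1202.6258, 2012.

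[8] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

[9] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3):906–945, 2014.

[10] W. Magnus and S. Winkler. *Hill's Equation*. Interscience, 1966.

[11] G. Malinovsky, A. Sailanbayev, and P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. In *UAI*, 2023.

[12] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42(6):819–830, 1997.

[13] A. Mokhtari, M. Gürbüzbalaban, and A. Ribeiro. Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate. arXiv:1611.00347, 2016.

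[14] M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. arXiv:1309.2388, 2013.

[15] O. Shamir. Without-replacement sampling for stochastic gradient methods. In *NIPS*, 2016.

[16] N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar. A simple proof for the iteration complexity of the proximal gradient algorithm. *NIPS*, 2016.

[17] N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar. A stronger convergence result on the proximal incremental aggregated gradient method. arXiv:1611.08022, 2016.

[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[19] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1):89–108, 1968.

[20] F. Zhu, R. W. Heath Jr., and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
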